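# Nonsmooth Optimization over Stiefel Manifold: Riemannian Subgradient Methods at the Rate $T^{-1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Chen, Deng, Qu, Zhu and So showed that the Riemannian subgradient, incremental subgradient and stochastic subgradient methods find an $\varepsilon$-nearly stationary point of a weakly convex function over the Stiefel manifold in $O(\varepsilon^{-4})$ iterations. They asked whether this can be improved. We prove the bound $O(\varepsilon^{-2-\eta})$, for every $\eta>0$, when each component is a locally Lipschitz semialgebraic function composed with a smooth map. This class contains every application in their paper. Only the stepsizes are changed, and they are fixed in advance. No sharpness, Łojasiewicz exponent or good initialization is required. For the stochastic method, the exponent $2$ is optimal. With the original constant stepsize, the exponent $4$ is attained within the same class.

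**Key words:** Manifold optimization, subgradient method, iteration complexity, stepsize schedule, o-minimal structure.

## 1 Introduction

We study the problem

$$\text{minimize}\quad f(X)=\frac1m\sum_{i=1}^m f_i(X)\qquad\text{subject to}\quad X\in \mathrm{St}:=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1}$$

where each $f_i$ is $\tau$-weakly convex and $L$-Lipschitz on a convex open set containing $\mathrm{St}$. By [1, Theorems 2 and 3], $T$ iterations of a Riemannian subgradient method reduce a natural stationary measure $\Theta$ to $O(T^{-1/4})$. The authors of [1] suspected that this is not tight, and pointed to the rate $T^{-1/2}$ of the proximal point method. We obtain that rate, up to $T^{o(1)}$, under the following assumption.

**Assumption 1.** We have $f_i=h_i\circ c_i$, where $c_i:\mathbb R^{n\times r}\to\mathbb R^s$ is $C^\infty$ and $h_i:\mathbb R^s\to\mathbb R$ is locally Lipschitz. The $h_i$ are semialgebraic or, more generally, definable in one polynomially bounded o-minimal structure.

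### 1.1 Motivations

Assumption 1 is a condition on the form of the loss and requires nothing of the data.

**Application 1: robust subspace recovery.** Take $h_i=\|\cdot\|_2$, with $c_i(X)=(I-XX^\top)y_i$ in the primal formulation and $c_i(X)=X^\top y_i$ in the dual one.

**Application 2: dictionary learning and sparse blind deconvolution.** Here $h_i=\|\cdot\|_1$ and $c_i$ is linear.

**Application 3: regularized and minimax problems.** Any $C^\infty$ loss plus an $\ell_1$, group or nuclear norm qualifies, as does a maximum of finitely many $C^\infty$ functions. Such objectives need not be definable or satisfy a Łojasiewicz inequality.

### 1.2 Main contributions

We give an explicit stepsize schedule under which each of the three methods of [1] returns a point with $\Theta\le\varepsilon$ after $O(\varepsilon^{-2-\eta})$ iterations, from any initial point (Theorem 1). The output is chosen without evaluating $f$. A single infinite stepsize sequence achieves the rate $T^{-1/2+\eta}$ for all $\eta>0$ and all such $f$ at once (Corollary 1). Section 5 shows that the exponent is optimal for stochastic oracles and that the constant stepsize of [1] cannot attain it. Section 6 gives a version without weak convexity.

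The result has three limitations. We do not improve [1] for weakly convex functions outside Assumption 1. Our constants come from compactness arguments, so they are not explicit, and they depend on $n,r,m$. Finally, we take stochastic subgradients to be bounded. This is automatic when components of (1) are sampled, but is stronger than the second moment condition in [1, Section 4.3].

### 1.3 Connections with prior arts

**Weakly convex optimization.** The analysis in [1] builds on Davis and Drusvyatskiy [10]. Later results for proximally smooth sets [13] and block updates [6] keep the exponent $4$. Li and Pan [18] proved that this exponent is optimal for dimension-free bounds in Euclidean space. Bounds of order $\varepsilon^{-2}$, up to logarithms, are known for other algorithms. These solve proximal subproblems [5], or use cutting planes with exact values and gradients [12].

**Rates under additional geometry.** For Kurdyka–Łojasiewicz exponent $\theta$, Elhishi, Roux and d'Aspremont [15] reduce the Moreau envelope gap of a restarted stochastic method to $O(T^{-1/(4\theta-1)})$. This degrades to $T^{-1/3}$ as $\theta\to1$. Lai and Song [17] and Chzhen and Schechtman [7] analyze the subgradient method on definable functions by following it across strata, and are the closest works in spirit. The rate in [7] is $T^{-2/(3R+8)}$ for a squared stratified gradient, where $R$ is the rank of the stratification. Our exponent depends on neither $\theta$ nor $R$.

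**Borrowed ideas.** Fractal stepsizes appear in smooth convex optimization [2, 3], and our pattern is the ruler pattern of [3]. Lemma 4 adapts the projection formula of [4]. Lemma 5 combines Young's refinement argument [22] with the selection theorem of Fefferman and Shvartsman [16]. Counting nearly critical values through local Taylor approximation is Yomdin's method [21].

### 1.4 Notations

We identify $\mathbb R^{n\times r}$ with $\mathbb R^d$, $d=nr$, and write $\|\cdot\|$ for the Euclidean norm. The projection onto $T_X\mathrm{St}$ is $P_X$, the Clarke subdifferential is $\partial$, and $\partial_Rf(X)=P_X\partial f(X)$. Lebesgue measure is $\operatorname{meas}$, and $a_+=\max\{a,0\}$. The constant $C$ may change from line to line.

## 2 Preliminaries and Algorithms

### 2.1 Optimization over Stiefel manifold

Fix a smooth retraction, for example the polar one. By compactness, $\|\mathrm{Retr}_X(\xi)-X-\xi\|\le C\|\xi\|^2$ for $\|\xi\|\le L$. The Riemannian subgradient inequality [1, Theorem 1] states that

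$$f_i(Z)\ge f_i(Y)+\langle g,Z-Y\rangle-\tfrac{\tau+L}{2}\|Z-Y\|^2\qquad(Y,Z\in\mathrm{St},\ g\in\partial_Rf_i(Y)).\tag{2}$$

We also use the inclusions $\partial f\subset\frac1m\sum_i\partial f_i$ and $\partial f_i(X)\subset Dc_i(X)^*\partial h_i(c_i(X))$; see [8, Section 2.3].

### 2.2 Definable sets and Lipschitz selections

"Definable" refers to the structure in Assumption 1, and may be read as "semialgebraic". A *curve* is a definable map from a subset of $\mathbb R$. We use the following standard facts [14].

- Definable choice and $C^2$ cell decomposition hold.
- In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- In a definable family of scalar curves, the number of monotone $C^1$ pieces is bounded.
- A definable function of one variable grows at most polynomially.

We also need three published theorems.

**(F1)** [11, Theorem 5.8]. If $h$ is locally Lipschitz and definable and $y$ is a curve, then for almost every parameter value, $(h\circ y)'=\langle w,y'\rangle$ for all $w\in\partial h(y)$.

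**(F2)** [19]. A Hausdorff limit of members of a bounded definable family of compact sets is definable.

Map the ambient space semialgebraically onto an open ball and take closures. Then (F2) and Blaschke's selection theorem show that every sequence $S_j$ in a definable family has a subsequence converging to a closed definable set $S_\infty$. Convergence means that every point of $S_\infty$ is a limit of points $z_j\in S_j$, and that every cluster point of such points belongs to $S_\infty$.

**(F3)** [16, Theorems 1.2 and 6.2]. There is $\Gamma=\Gamma(d)\ge1$ with the following property. Let $F$ assign a nonempty convex subset of $\mathbb R^{d+1}$ to each point of a finite pseudometric space. If $F$ has a $1$-Lipschitz selection on every subset of at most $d_*:=2^{d+1}$ points, then it has a $\Gamma$-Lipschitz selection.

### 2.3 A family of Riemannian subgradient methods

We consider the three methods of [1].

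- The *subgradient method* sets $X_{k+1}=\mathrm{Retr}_{X_k}(-\gamma_kG_k)$ with $G_k\in\partial_Rf(X_k)$.
- The *stochastic method* makes the same update with a tangent vector $G_k$ such that $\|G_k\|\le L$ and $\mathbb E[G_k\mid\text{past}]\in\partial_Rf(X_k)$.
- An iteration of the *incremental method* takes one subgradient step on each $f_i$, in any order, with stepsize $\gamma_k/m$.

For $\gamma_k\le1$, all three can be written as

$$X_{k+1}=X_k-\gamma_k(p_k+\zeta_k),\qquad \Big\|p_k-\frac1m\sum_ig_{k,i}\Big\|\le C\gamma_k,\tag{3}$$

where $g_{k,i}\in\partial_Rf_i(Y_{k,i})$ for points $Y_{k,i}\in\mathrm{St}$ with $\|Y_{k,i}-X_k\|\le C\gamma_k$. The $\zeta_k$ are martingale differences with $\|\zeta_k\|\le2L$. They vanish for the two deterministic methods.

**Stepsizes.** Fix an integer $q\ge1$ and a number $\rho\ge8^q$. For an integer $J\ge1$, put

$$N=4^{qJ},\qquad\gamma_{\max}=N^{-1/2},\qquad\gamma_{\min}=\rho^{-J}\gamma_{\max}=N^{-\kappa}.$$

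Here $\kappa\ge2$ does not depend on $J$. An *epoch* $\mathsf E(\gamma)$ consists of $N$ iterations with stepsize $\gamma$. The *block* of height $j$ and top stepsize $\gamma$ is defined recursively by

$$\mathsf B_0(\gamma)=\mathsf E(\gamma),\qquad \mathsf B_j(\gamma)=\big(\mathsf B_{j-1}(\gamma/\rho),\ \mathsf E(\gamma),\ \mathsf B_{j-1}(\gamma/\rho)\big).$$

Its *sub-blocks of depth $l$* are the $2^l$ copies of $\mathsf B_{j-l}(\gamma/\rho^l)$, indexed in order by binary words of length $l$. The stepsizes of its epochs sum to at most $2\gamma$.

A *run* consists of $2^J$ consecutive copies of $\mathsf B_J(\gamma_{\max})$. It has $T\le2N^{1+1/q}$ iterations. The *speed* of an epoch $\mathsf E(\gamma_{\min})$ that goes from $X$ to $X'$ is $\|X'-X\|/(\gamma_{\min}N)$. The output $\widehat X$ is the starting point of the epoch $\mathsf E(\gamma_{\min})$ of least speed.

## 3 Approximate Descent Inequality

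This section shows that a subgradient sequence dissipates the objective like a gradient flow, up to an error barely larger than one stepsize. We work with quadruples $(x,u,p,e)\in\mathbb R^d\times\mathbb R\times\mathbb R^d\times[0,\infty)$. They represent a point, a value, a gradient and an error.

### 3.1 Admissible families

**Definition 1.** A definable family of sets of quadruples is *admissible* if the following holds. For every definable family of curves $\sigma\mapsto(x,u,p,e)(\sigma)$, each lying in some member, there is $C$ such that every curve satisfies

$$\operatorname{meas}\{\sigma:\ |u'-\langle p,x'\rangle|>te\}\le C/t\qquad\text{for all }t>0.$$

**Lemma 1.** *For a definable family of curves $y$, there is $C$ with $\operatorname{meas}\{\|y'\|>t\|y\|\}\le C/t$ for all $t>0$. If the curves are uniformly bounded, then also $\operatorname{meas}\{\|y'\|\ge t\}\le C/t$.*

*Proof of Lemma 1.* It suffices to treat scalar curves. The second claim follows from the uniform bound on total variation.

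Apart from finitely many points, $\{|y'|>t|y|\}$ is a union of boundedly many intervals on which $y$ is $C^1$ and nonzero. Suppose that $t$ times the length of these intervals is unbounded. Let $\Phi(a)$ be the infimum of $\max_I|y|/\min_I|y|$ over all $y$, $t$ and compact subintervals $I$ of these intervals with length $a/t$. Then $\Phi$ is definable and $e^a\le\Phi(a)<\infty$ for all $a>0$. This contradicts polynomial growth. ∎

To describe averages of gradients, we enlarge each set $S$. Let $S^\sharp$ consist of all $(x,u,p,e)$ for which there are $(x_i,u_i,p_i,e_i)\in S$, $1\le i\le d_*$, and convex weights $\theta_i$ such that $e_i\le e$, $|u_i-u|\le e$ and

$$\sum_i\theta_i\langle p_i,v(x_i)\rangle-\langle p,v(x)\rangle\le e\qquad\text{for all 1-Lipschitz }v:\mathbb R^d\to\mathbb R^d.\tag{4}$$

By Kirszbraun's extension theorem, (4) is a condition on finitely many values of $v$. Hence $S^\sharp$ is definable. The definition also gives

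$$(x,u,p,e)\in S^\sharp,\quad \bar e\ge e+|\bar u-u|+\|p\|\|\bar x-x\|\quad\Longrightarrow\quad(\bar x,\bar u,p,\bar e)\in S^\sharp.\tag{5}$$

A *rescaling* of a set is its image under a map

$$(x,u,p,e)\mapsto\Big(\frac{x-x_0}{\ell},\ \frac{u-u_0}{W},\ \frac{\ell p}{W},\ \frac eW\Big),\qquad \ell,W>0.\tag{6}$$

**Lemma 2.** *Given an admissible family, the following are admissible: (a) the family of the sets $S^\sharp$; (b) the family of all rescalings of members; (c) any limit $S_\infty$ of a sequence of members.*

*Proof of Lemma 2.* (a) Given a family of curves in the sets $S^\sharp$, choose the witnesses definably and put $x_0=x$. By Lemma 1 and admissibility, outside a set of measure $C/t$ we have, for all indices,

$$\|(x_i-x_j)'\|\le t\|x_i-x_j\|,\qquad|(u-u_i)'|\le te,\qquad|u_i'-\langle p_i,x_i'\rangle|\le te.$$

At such a parameter value, both maps $x_i\mapsto\pm x_i'/t$ extend to $1$-Lipschitz maps. So (4) gives $|\sum_i\theta_i\langle p_i,x_i'\rangle-\langle p,x'\rangle|\le te$. Adding the estimates yields $|u'-\langle p,x'\rangle|\le3te$.

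(b) The map (6) divides both $u'-\langle p,x'\rangle$ and $e$ by $W$.

(c) Let $S_j\to S_\infty$, and take a definable family of curves $z$ in $S_\infty$. For each $z$, nonempty member $S$ and $\mu>0$, choose definably a curve $z_{S,\mu}$ in $S$ with $\|z_{S,\mu}-z\|\le\operatorname{dist}(z,S)+\mu$ pointwise. These curves form one definable family, so they share a constant $C$ in Definition 1.

The curves $z_j=z_{S_j,1/j}$ converge pointwise to $z$. We claim that $z_j'\to z'$ locally in measure. The set where a coordinate of $z_j'-z'$ exceeds a given $a>0$ has boundedly many components. If its measure in a bounded interval did not tend to zero, then this coordinate of $z_j-z$ would increase with slope at least $a$ on one fixed interval for infinitely many $j$. That contradicts pointwise convergence. The negative sign is treated in the same way.

Thus $z_j'\to z'$ almost everywhere along a subsequence. Fatou's lemma gives the bound $C/t$ for $z$. ∎

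**Lemma 3.** *Given an admissible family and a ball $\mathcal B\subset\mathbb R^d$, there is $C$ such that, for every member $S$ and every $E>0$, the set*

$$\{u:\ (x,u,p,e)\in S\text{ for some }x\in\mathcal B,\ \|p\|\le E,\ e\le E\}$$

*is covered by at most $C$ intervals of length $E$.*

*Proof of Lemma 3.* Choose $(x,p,e)$ as a definable function of $u$, $S$ and $E$. For almost every $u$ in the set, either $|1-\langle p,x'\rangle|>1/2\ge e/(2E)$ or $\|x'\|\ge1/(2E)$. Each alternative occurs on a set of measure at most $CE$. The set also has boundedly many components. ∎

**Lemma 4.** *Let $S$ be an admissible set and let $Y\subset\mathbb R^{d+1}$ be nonempty, not necessarily definable. Suppose that each $(x,u)\in Y$ extends to quadruples in $S$ with arbitrarily small $e$. Then there are an open set $U$ meeting $Y$ and a constant $C$ such that*

$$|\bar u-u|\le C\|\bar x-x\|,\tag{7}$$

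$$|\bar u-u-\langle p,\bar x-x\rangle|\le Ce\|\bar x-x\|+C(1+\|p\|)\|\bar x-x\|^2\tag{8}$$

*whenever $(x,u),(\bar x,\bar u)\in Y\cap U$ and $(x,u,p,e)\in S$.*

*Proof of Lemma 4.* Let $\mathcal M\subset\mathbb R^{d+1}$ be a definable $C^2$ submanifold. For $z\in\mathcal M$, let $\psi(z)\in[0,\infty]$ be the infimum of all $a\ge0$ such that, for every $(z,p,e)\in S$, the projection of $(p,-1)$ onto $T_z\mathcal M$ has norm at most $ae$.

We claim that $\{\psi=\infty\}$ has smaller dimension than $\mathcal M$. Otherwise it contains the image of a definable $C^1$ local parametrization $\chi$ of $\mathcal M$. At each point of this image, some coordinate $i$ has the following property: for every $t$, there is $(\chi,p,e)\in S$ with $|\langle(p,-1),\partial_i\chi\rangle|>te$. One coordinate $i$ works on an open set, and hence on a segment parallel to the $i$-th axis. Definable choice on this segment, with parameter $t$, contradicts Definition 1.

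A finite definable function is continuous outside a set of smaller dimension. Downward induction therefore gives closed definable sets $\mathbb R^{d+1}=Z_{d+1}\supset\dots\supset Z_{-1}=\emptyset$ such that each $Z_j\setminus Z_{j-1}$ is empty or a $j$-dimensional $C^2$ submanifold with locally bounded $\psi$.

Take the least $j$ with $Y\subset Z_j$ and a point $z_0\in Y\setminus Z_{j-1}$. Near $z_0$, the set $Y$ lies in $\mathcal M=Z_j\setminus Z_{j-1}$. The vertical vector $(0,1)$ is not tangent to $\mathcal M$ at $z_0$, since otherwise $1\le\psi(z_0)e$ for arbitrarily small $e$. This proves (7) near $z_0$. A chord $\bar z-z$ of $\mathcal M$ has normal component $O(\|\bar z-z\|^2)$. Pairing its tangent and normal components with $(p,-1)$ proves (8). ∎

### 3.2 Subgradient paths

**Definition 2.** Let $\gamma,b>0$. A *$(\gamma,b)$-path in $S$* is a sequence $(x_k,u_k)_{k=0}^M$, with vectors $p_0,\dots,p_{M-1}$, such that for all $k<M$ and $i<j\le M$,

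$$(x_k,u_k,p_k,b)\in S,\qquad|u_{k+1}-u_k|\le b,\qquad\|x_{k+1}-x_k\|^2\le b\gamma,$$

$$\Big\|x_j-x_i+\gamma\sum_{k=i}^{j-1}p_k\Big\|^2\le b\gamma(j-i).$$

For such a path, put

$$A(i,j)=u_j-u_i+\frac{\|x_j-x_i\|^2}{2\gamma(j-i)}.$$

The analogous quantity is nonpositive along a gradient flow. Expressions of this form are subadditive over adjacent time intervals, by the Cauchy–Schwarz inequality.

**Lemma 5.** *Let $\eta\in(0,1)$ and $H\ge b$. Suppose that a $(\gamma,b)$-path in $S$ satisfies $A(i,j)\le H(j-i)^\eta$ for all $i<j$. Put $\bar p=\frac1M\sum_kp_k$ and $E=(u_0-u_M)_++HM^\eta$. Then*

$$\|\bar p\|^2\le\frac{6E}{\gamma M}\qquad\text{and}\qquad(x_0,u_0,\bar p,C_0E)\in S^\sharp,$$

*where $C_0$ depends only on $d$ and $\eta$.*

*Proof of Lemma 5.* For an integer interval $I=[i,j)$, put $G_I=\gamma\sum_{k\in I}p_k$ and $E_I=u_i-u_j+2H|I|^\eta>0$. The hypotheses give

$$\|x_j-x_i\|^2\le2\gamma|I|\,(u_i-u_j+H|I|^\eta),\qquad\|G_I\|^2\le2\|x_j-x_i\|^2+2b\gamma|I|\le4\gamma|I|E_I.$$

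Taking $I=[0,M)$ gives the bound on $\bar p$. Since $u_M-HM^\eta\le u_k\le u_0+HM^\eta$, we also have $|u_k-u_0|\le E$.

Let $v$ be $1$-Lipschitz. For $0\le l\le\lceil\log_2M\rceil$, let $\mathcal P_l$ be the partition of $[0,M)$ after $l$ rounds of halving, with singletons left intact. It has at most $2^l$ intervals, each of length at most $2^{1-l}M$. Put $\Sigma_l=\sum_{I\in\mathcal P_l}\langle v(x_{\min I}),G_I\rangle$. Splitting an interval into $I'$ and $I''$ changes this sum by at most

$$\|x_{\min I''}-x_{\min I'}\|\,\|G_{I''}\|\le2\gamma\big(|I'|E_{I'}+|I''|E_{I''}\big).$$

The differences of $u$ telescope over a partition, so

$$|\Sigma_l-\Sigma_{l-1}|\le2\gamma\,2^{1-l}M\Big((u_0-u_M)_++2^{l+1}H(2^{1-l}M)^\eta\Big)\le16\cdot2^{-l\eta}\gamma ME.$$

Summing over $l$ and dividing by $\gamma M$, we obtain

$$\frac1M\sum_k\langle p_k,v(x_k)\rangle-\langle\bar p,v(x_0)\rangle\le e:=\frac{16E}{2^\eta-1}.\tag{9}$$

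It remains to reduce this average to $d_*$ terms. Suppose that $(x_0,u_0,\bar p,2\Gamma e)\notin S^\sharp$. Then (4) fails for every set of at most $d_*$ indices and all weights on it. By the minimax theorem, each such index set admits one $1$-Lipschitz $v$ with $\langle p_k,v(x_k)\rangle-\langle\bar p,v(x_0)\rangle\ge2\Gamma e$ for all its indices.

Place index $k$ at $x_k$, and place an additional index $*$ at $x_0$. For $\mu>0$, define convex subsets of $\mathbb R^d\times\mathbb R$ by

$$F(k)=\{(v,a):\langle p_k,v\rangle-\mu a\ge2\Gamma e\},\qquad F(*)=\{(v,a):\mu a=\langle\bar p,v\rangle\}.$$

On any $d_*$ indices, $F$ has a $1$-Lipschitz selection with constant last coordinate. By (F3), it has a $\Gamma$-Lipschitz selection $(v_k,a_k)$. Extend $x_k\mapsto v_k/\Gamma$ to a $1$-Lipschitz map and apply (9). This gives

$$\Gamma e\ge\frac1M\sum_k\langle p_k,v_k\rangle-\langle\bar p,v_*\rangle\ge2\Gamma e-\mu\Gamma\max_k\|x_k-x_0\|,$$

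which is false for small $\mu$. ∎

The hypothesis of Lemma 5 in fact always holds, with $H$ proportional to $b$.

**Proposition 1.** *For an admissible family and $\eta\in(0,1)$, there is $K_0\ge1$ such that every $(\gamma,b)$-path in every member satisfies $A(i,j)\le K_0b(j-i)^\eta$ for all $i<j$.*

*Proof of Proposition 1.* Suppose not. Then there is a sequence of paths for which $H:=\max_{i<j}A(i,j)/(j-i)^\eta$ satisfies $H/b\to\infty$. Restrict each path to a maximizing interval, so that $A(0,M)=HM^\eta$. Subadditivity gives $A(0,M)\le3bM/2$, so $M\to\infty$.

*Step 1: a limiting path.* Rescale by (6) with $W=HM^\eta+(u_0-u_M)_+$ and $\ell=\sqrt{W\gamma M}$, and use the time $t=k/M$. The rescaled increments satisfy

$$\Delta u+\frac{\|\Delta x\|^2}{2\Delta t}\le(\Delta t)^\eta.$$

Thus the rescaled values lie in $[-2,1]$, and $\|\Delta x\|^2\le8\Delta t$. Along a subsequence:

- the positions converge uniformly to a continuous map $x$ on $[0,1]$ with $x(0)=0$;
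- the values converge at rational times to a function $\varphi_0$;
- $HM^\eta/W\to a\ge0$;
- the rescaled sets $S^\sharp$ converge to a set $S_\infty$, which is admissible by Lemma 2.

By construction,

$$\varphi_0(1)+\tfrac12\|x(1)\|^2=a,\qquad a+(-\varphi_0(1))_+=1.\tag{10}$$

For rational $s<t$ we have $\varphi_0(t)\le\varphi_0(s)+(t-s)^\eta$. So $\varphi_0$ has a right limit $\varphi(t)$ at each $t\in[0,1)$. The function $\varphi$ is right-continuous and obeys the same inequality. Apply Lemma 5 to subpaths, and use $b/W\to0$ and the closedness of $S_\infty$. For all $0\le s<t<1$ we get

$$\Big(x(s),\ \varphi(s),\ -\frac{x(t)-x(s)}{t-s},\ e_{s,t}\Big)\in S_\infty,\qquad e_{s,t}=C_0\big((\varphi(s)-\varphi(t))_++(t-s)^\eta\big).\tag{11}$$

*Step 2: the limiting path descends.* We show that

$$B(s,t):=\varphi(t)-\varphi(s)+\frac{3\|x(t)-x(s)\|^2}{4(t-s)}\le0\qquad(0<s<t<1).\tag{12}$$

The function $B$ is subadditive, and $B(s,t)\le\liminf B(s',t')$ as $s'\downarrow s$ and $t'\uparrow t$. Let $P$ be the set of points of $(0,1)$ that have no neighborhood on which $B\le0$. Then $P$ is relatively closed, and $B(s,t)\le0$ whenever $(s,t)\cap P=\emptyset$. By subadditivity, $P$ has no isolated points.

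Suppose $P\neq\emptyset$. Every open interval that meets $P$ contains uncountably many of its points, while $\varphi$ has countably many discontinuities. So the set $P'$ of points of $P$ at which $\varphi$ is continuous is dense in $P$.

By (11) and right-continuity, Lemma 4 applies to $Y=\{(x(t),\varphi(t)):t\in P'\}$. Hence there is an open interval $I$ meeting $P'$ such that (7) and (8) hold for times in $P'\cap I$. For two such times $s<t$, (8) and (11) give

$$\Delta\varphi+\frac{\|\Delta x\|^2}{\Delta t}\le Ce_{s,t}\|\Delta x\|+C(\Delta t+\|\Delta x\|)\frac{\|\Delta x\|^2}{\Delta t}.$$

Shrink $I$ so that $C(\Delta t+\|\Delta x\|)\le1/8$. Since $Ce\|\Delta x\|\le\|\Delta x\|^2/(8\Delta t)+2C^2e^2\Delta t$, we get $B(s,t)\le2C^2e_{s,t}^2\Delta t$. By (7), $e_{s,t}\le C(\Delta t)^{\eta/2}$. Therefore

$$B(s,t)\le C(t-s)^{1+\eta}.\tag{13}$$

This extends to all $s<t$ in $I$. Indeed, if $(s,t)$ meets $P$, let $s_1<t_1$ be the infimum and supremum of $P\cap(s,t)$. Points of $P'$ approach $s_1$ from above and $t_1$ from below, so (13) holds on $[s_1,t_1]$. The two remaining intervals contribute at most zero.

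Summing (13) over finer and finer partitions gives $B\le0$ on $I$. This contradicts $I\cap P\ne\emptyset$ and proves (12).

*Step 3: conclusion.* We have $\varphi(s)\le s^\eta$ and $\varphi_0(1)\le\varphi(t)+(1-t)^\eta$. Letting $s\downarrow0$ and $t\uparrow1$ in (12) gives $\varphi_0(1)+\frac34\|x(1)\|^2\le0$. The first identity in (10) then forces $a=0$, $x(1)=0$ and $\varphi_0(1)=0$. This contradicts the second. ∎

## 4 Global Convergence

### 4.1 Surrogate stationary measure

Fix $0<\lambda<1/(\tau+L)$. As in [1], let

$$\Theta(X)=\lambda^{-1}\|P_{\lambda f}(X)-X\|,\qquad P_{\lambda f}(X)\in\operatorname*{argmin}_{Z\in\mathrm{St}}\Big\{f(Z)+\frac1{2\lambda}\|Z-X\|^2\Big\}.$$

Our bounds hold for any choice of the minimizer.

Pinelis' inequality [20, Theorem 3.5] bounds the probability of $\|\sum_{k=i}^{j-1}\zeta_k\|\ge a$ by $2\exp(-a^2/(8L^2(j-i)))$. Let $\delta\in(0,1)$ and put $\beta=C_1\log(2T/\delta)\ge1$, with $C_1$ sufficiently large. With probability at least $1-\delta$,

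$$\Big\|\sum_{k=i}^{j-1}\zeta_k\Big\|^2\le\beta(j-i)\qquad(0\le i<j\le T).\tag{14}$$

For the deterministic methods we take $\beta=C_1$. This is the only place where we use the randomness.

**Lemma 6.** *Assume (14). Let an epoch $\mathsf E(\gamma_{\min})$ start at $X$ and have speed $V$. Then $\Theta(X)\le C(V+\sqrt{\beta/N})$.*

*Proof of Lemma 6.* Let $\bar g$ be the average of all $g_{k,i}$ in the epoch. By (3) and (14),

$$\|\bar g\|\le V+\sqrt{\beta/N}+C\gamma_{\min},\qquad\|Y_{k,i}-X\|\le C\gamma_{\min}N\le C/N.\tag{15}$$

Put $Z=P_{\lambda f}(X)$. Averaging (2) over the epoch gives

$$f(Z)\ge f(X)+\langle\bar g,Z-X\rangle-\tfrac{\tau+L}2\|Z-X\|^2-C/N.$$

Also $f(Z)\le f(X)-\|Z-X\|^2/(2\lambda)$. Hence $\frac12(\lambda^{-1}-\tau-L)\|Z-X\|^2\le\|\bar g\|\|Z-X\|+C/N$, and the claim follows. ∎

### 4.2 Passing to smaller stepsizes

The *decrease* of a block or epoch is its initial value minus its final value. If a block has decrease $W$, averaging only yields a sub-block of depth $l$ with decrease about $2^{-l}W$. The next proposition improves this to nearly $\rho^{-l}W$, and it is the source of the faster rate.

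Fix an admissible family and $\eta\in(0,1)$, and put $K=K_0\beta N^\eta$. Call a block, together with its iterates, *regular* if there is one member $S$ such that each of its epochs $\mathsf E(\gamma')$ is a $(\gamma',\beta\gamma')$-path in $S$.

**Proposition 2.** *There is an integer $l_0$, depending only on the family, $\eta$ and $\rho$, with the following property. Suppose that a regular block has height at least $l_0$, top stepsize $\gamma$, and decrease at most $W$, where $W\ge l_0K\gamma$. Then some sub-block of some depth $l\in\{1,\dots,l_0\}$ has decrease at most $\rho^{-(1-\eta)l}W$.*

*Proof of Proposition 2.* Consider any sub-block, with top stepsize $\gamma'$ and decrease $D$. Proposition 1 and subadditivity show that its epoch endpoints $i\le j$ satisfy

$$u_j-u_i+\frac{\|x_j-x_i\|^2}{4\gamma'N}\le2K\gamma'.\tag{16}$$

Put $E=D+6K\gamma'$. Then $|u_j-u_i|\le E$ and $\|x_j-x_i\|^2\le4\gamma'NE$. Apply Lemma 5 to the central epoch, and then apply (5). We obtain one vector $\bar p$ such that, for every epoch endpoint $i$ of the sub-block,

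$$\|\bar p\|^2\le\frac{6E}{\gamma'N},\qquad(x_i,u_i,\bar p,(C_0+6)E)\in S^\sharp.\tag{17}$$

Suppose there are counterexamples with $l_0\to\infty$. Rescale each around its starting point by (6), with $\ell=\sqrt{W\gamma N}$. Note that $K\gamma/W\to0$. By a diagonal argument, we may assume that the rescaled sets $S^\sharp$ converge to an admissible set $S_\infty$. We may also assume that, for every finite binary word $\omega$, the rescaled endpoints, decrease and vector $\bar p$ of sub-block $\omega$ converge. Denote the last two limits by $D_\omega$ and $p_\omega$. For nonempty $\omega$,

$$D_\omega\ge\rho^{-(1-\eta)|\omega|}.\tag{18}$$

By (16), the limiting values lie in $[-1,0]$ and are nonincreasing along the block. Let $Z_\omega$ be the closure of the set of limiting endpoints of $\omega$ and all its sub-blocks. For $(x,u),(\bar x,\bar u)\in Z_\omega$, (16) and (17) give

$$|\bar u-u|\le D_\omega,\qquad\|\bar x-x\|^2\le4\rho^{-|\omega|}|\bar u-u|,\qquad(x,u,p_\omega,(C_0+6)D_\omega)\in S_\infty.\tag{19}$$

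Call an infinite binary word *thin* if $D_\omega\to0$ along its prefixes. Distinct words that are not thin determine nondegenerate intervals of values with disjoint interiors. Hence all but countably many words are thin. Along the prefixes of a thin word, the compact sets $Z_\omega$ shrink to a point. Let $Y$ be the set of these points.

By (19), Lemma 4 applies to $Y$ and gives an open set $U$. Take a thin word whose point lies in $U$. Every sufficiently long prefix $\omega$, of length $l$, has $Z_\omega\subset U$. Choose thin words extending $\omega00$ and $\omega11$, with points $(x,u)$ and $(\bar x,\bar u)$. By (7) and (19),

$$|\bar u-u|^2\le C^2\|\bar x-x\|^2\le4C^2\rho^{-l}|\bar u-u|.$$

Sub-block $\omega01$ lies between the two points. So (18) yields

$$\rho^{-(1-\eta)(l+2)}\le|\bar u-u|\le4C^2\rho^{-l},$$

which is false for large $l$. ∎

### 4.3 Iteration complexity

**Proposition 3.** *Under Assumption 1, for every $\eta'>0$ there is $C$ such that each run satisfying (14) contains an epoch $\mathsf E(\gamma_{\min})$ of speed at most $C\beta^2N^{-1/2+\eta'}$.*

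*Proof of Proposition 3.* Choose $\eta\in(0,1)$ and an integer $\nu\ge4q\kappa d$ with $(4+\kappa)\eta+6\kappa/\nu\le2\eta'$. Put $R=\gamma_{\min}^{1/\nu}$ and $u_k=f(X_k)$. Speeds are bounded, so we may assume that $J$ exceeds any fixed constant.

*Step 1: local definable models.* Fix a ball $\mathcal C\subset\mathbb R^s$ containing all $c_i(\mathrm{St})$. Let $\pi=(\pi_1,\dots,\pi_m)$ be polynomial maps of degree at most $\nu$. Define $S_\pi$ as the set of $(X,u,p,e)$, with $X\in\mathrm{St}$, for which there are $y_i\in\mathcal C$ and $w_i\in\partial h_i(y_i)$ such that each of

$$y_i-\pi_i(X),\qquad a:=u-\frac1m\sum_ih_i(y_i),\qquad z:=p-\frac1m\sum_iP_XD\pi_i(X)^*w_i$$

has norm at most $e$. These sets form a definable family, indexed by the coefficients of $\pi$. Along a curve in $S_\pi$, choose the witnesses definably. Since $X'$ is tangent to $\mathrm{St}$, (F1) gives

$$u'-\langle p,X'\rangle=a'+\frac1m\sum_i\big\langle w_i,(y_i-\pi_i(X))'\big\rangle-\langle z,X'\rangle$$

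almost everywhere. The $w_i$ and $X$ are bounded, so Lemma 1 shows that the family is admissible. Let $K$ and $l_0$ be as in Section 4.2 for this family.

Take an $R$-net of $\mathrm{St}$ with at most $CR^{-d}$ points. The *model* at a net point is $S_\pi$, where $\pi_i$ is the Taylor polynomial of $c_i$ of degree $\nu$ at that point. Within distance $2R$, both $c_i-\pi_i$ and its derivative are $O(R^\nu)=O(\gamma_{\min})$.

Suppose $X_k$ is within $2R$ of the net point. Take $y_i=c_i(Y_{k,i})$ and write $g_{k,i}=P_{Y_{k,i}}Dc_i(Y_{k,i})^*w_i$. Then (3) shows that $(X_k,u_k,p_k,\beta\gamma_k)\in S_\pi$, provided $C_1$ is large. Together with (14), this has two consequences.

- A stretch of an epoch $\mathsf E(\gamma)$ whose iterates, except possibly the last, stay within $R$ of the first is a $(\gamma,\beta\gamma)$-path in a model.
- A block whose iterates have diameter at most $R$ is regular.

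*Step 2: descent across models.* Let $i<j$ lie in one epoch $\mathsf E(\gamma)$. Cut $[i,j]$ into pieces, ending each piece when the distance from its first iterate first exceeds $R$. If this happens $Q$ times, there are at most $Q+1$ pieces. By Cauchy–Schwarz,

$$\Lambda:=\sum_{\text{pieces}}\frac{\|\Delta X\|^2}{\gamma\,\Delta k}\ge\frac{\max\{\|X_j-X_i\|^2,\ Q^2R^2\}}{\gamma N}.$$

Proposition 1 gives $u_j-u_i+\Lambda/2\le(Q+1)K\gamma$. Since $\gamma^2N\le1$, we have $QK\gamma\le Q^2R^2/(4\gamma N)+K^2\gamma/R^2$. With $K_1=2K^2/R^2$, it follows that

$$u_j-u_i+\frac{\max\{\|X_j-X_i\|^2,\ Q^2R^2\}}{4\gamma N}\le K_1\gamma.\tag{20}$$

Summing over epochs, we see that any iterates $i\le j$ in a block with top stepsize $\gamma$ satisfy

$$u_j-u_i+\frac{\|X_j-X_i\|^2}{8\gamma N}\le2K_1\gamma.\tag{21}$$

*Step 3: one of the $2^J$ blocks of the run has decrease at most $6K_1\gamma_{\max}$.* Suppose not, and consider one of these blocks, with decrease $D>6K_1\gamma_{\max}$. By (21), any two of its values differ by at most $5D/3$.

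Apply (20) to its central epoch, using $\gamma_{\max}^2N=1$. We get $Q^2R^2\le8D/\gamma_{\max}$. Since $D/\gamma_{\max}\ge12/R^2$, this implies $Q+1\le2D/\gamma_{\max}$. Thus the longest piece has $\gamma_{\max}\Delta k\ge1/(2D)$. Lemma 5 applied to this piece gives a model $S_\pi$ and an iterate $X_k$ of the block with

$$(X_k,u_k,\bar p,2C_0D)\in S_\pi^\sharp,\qquad\|\bar p\|\le5D.$$

Now consider all blocks with $D\in[D_0,2D_0)$. By Lemmas 2 and 3, their initial values are covered by $CR^{-d}$ intervals of length $D_0$. These values are $D_0$-separated, because all $2^J$ blocks have positive decrease. So there are at most $CR^{-d}$ such blocks.

Every $D$ lies between $N^{-1/2}$ and $2L\sqrt r$, so there are at most $CJ$ dyadic ranges. Hence $2^J\le CJR^{-d}\le CJ2^{J/2}$, with $C$ independent of $\beta$. This is false for large $J$.

*Step 4: reaching the smallest stepsize.* Work inside the block found in Step 3. By (21), $u_i-u_j\le10K_1\gamma_{\max}$ for all $i\le j$ in it. Let $\gamma_*$ be the largest stepsize of the schedule that does not exceed $\gamma_{\max}R^2/(96K_1)$. If there is none, put $\gamma_*=\gamma_{\min}$. In both cases $\gamma_{\max}/\gamma_*\le96\rho K_1/R^2$.

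Take a sub-block with top stepsize $\gamma_*$. In the first case (21) bounds its diameter by $R$, so it is regular. In the second case it has height zero. Its decrease is at most $W_*:=10l_0K_1\gamma_{\max}$, and

$$l_0K\le W_*/\gamma_*\le CK^4R^{-6}.$$

Apply Proposition 2 repeatedly, for as long as the height is at least $l_0$. When the top stepsize is $\gamma$, we use $W=W_*(\gamma/\gamma_*)^{1-\eta}$, which satisfies $W\ge l_0K\gamma$. We end with a block whose top stepsize is at most $\rho^{l_0}\gamma_{\min}$ and whose decrease is at most $CK^4R^{-6}\gamma_{\min}^{1-\eta}$.

The first epoch of this block has stepsize $\gamma_{\min}$. By (21), its decrease obeys the same bound with a larger $C$. By (20), its squared speed is at most

$$\frac{CK^4R^{-6}\gamma_{\min}^{-\eta}}N\le C\beta^4N^{-1+(4+\kappa)\eta+6\kappa/\nu}\le C\beta^4N^{-1+2\eta'}.\qquad∎$$

We can now state the main result.

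**Theorem 1.** *Suppose that problem (1) satisfies Assumption 1, and let $0<\lambda<1/(\tau+L)$. Fix $\eta\in(0,1/2)$, an integer $q\ge1/\eta$, and $\rho\ge8^q$. There is $C$ such that, for every $J\ge1$ and every $X_0\in\mathrm{St}$, the output of the run in Section 2.3 satisfies the following.*

*(a) For the Riemannian subgradient and incremental subgradient methods,*

$$\Theta(\widehat X)\le C\,T^{-1/2+\eta}.$$

*(b) For the Riemannian stochastic subgradient method and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Theta(\widehat X)\le C\log^2(2T/\delta)\,T^{-1/2+\eta}.$$

*Proof of Theorem 1.* Proposition 3 with $\eta'=\eta/2$ and Lemma 6 give $\Theta(\widehat X)\le C\beta^2N^{-(1-\eta)/2}$ on the event (14). Moreover, $N\ge(T/2)^{q/(q+1)}\ge(T/2)^{1-\eta}$ and $(1-\eta)^2/2\ge1/2-\eta$. ∎

Since $\eta$ is arbitrary, the iteration complexity is $O(\varepsilon^{-2-\eta})$ for every $\eta>0$. The family $(S_\pi)$ depends on the maps $c_i$ only through the ball $\mathcal C$. Therefore $C$ depends on these maps only through a bound on their values and finitely many derivatives on the convex hull of $\mathrm{St}$. In Applications 1 and 2, one constant serves all data sets of given dimensions and bounded norm.

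**Corollary 1.** *There is one sequence $(\gamma_k)_{k\ge0}$, independent of the problem, such that under Assumption 1 each of the three methods satisfies*

$$\mathbb E\Big[\min_{0\le k\le T}\Theta^2(X_k)\Big]=O(T^{-1+\eta})\qquad\text{for every }\eta>0.$$

*Proof of Corollary 1.* Concatenate the runs for all pairs $(q,J)$, with $\rho=8^q$, in order of increasing $a=(q+1)J$. There are at most $a$ runs with a given $a$, each of length at most $2\cdot4^a$. So they are all completed within the first $3a4^a$ iterations.

For fixed $q$ and large $T$, some run with parameter $q$ and length $\Omega(T/\log T)$ is therefore completed by iteration $T$. Apply Theorem 1 to this run, conditionally on its past, with $q$ large and $\delta=1/T$. On the exceptional event, use $\Theta\le2\sqrt r/\lambda$. ∎

## 5 Tightness

We first show that Assumption 1 does not by itself improve the rate of [1].

**Proposition 4.** *Let $f(x)=\max\{|x_2|,x_1^2\}$ on the unit sphere in $\mathbb R^3$, with the polar retraction. There is $c>0$ such that, for all large $T$, the subgradient method with stepsize $\gamma=(T+1)^{-1/2}$ has an initial point for which $\Theta(X_k)\ge cT^{-1/4}$ for all $k$.*

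*Proof of Proposition 4.* Write $x_2=\sin\phi$. Where $|x_2|>x_1^2$, a step moves along a meridian, towards the circle $x_2=0$, through the angle $\arctan(\gamma\cos\phi)$. Choose $\phi\sim\gamma/2$ with $\tan2\phi=\gamma\cos\phi$, and take $x_1=\sqrt\gamma/2$ and $x_3>0$. For small $\gamma$, the iterates alternate between $(x_1,\pm\sin\phi,x_3)$.

Let $Z$ be a proximal point of either iterate, and put $a=1/(1+2\lambda)$. Comparing $Z$ with the point $(ax_1,0,\sqrt{1-a^2x_1^2})$ gives $Z_1^2\le ax_1^2+O(\gamma^2)$. Hence $|Z_1-x_1|\ge(1-\sqrt a-o(1))\sqrt\gamma/2$. ∎

Next, the exponent $1/2$ in Theorem 1(b) cannot be increased.

**Proposition 5.** *On the unit circle, let $f_\mu(x)=-x_1-\mu x_2$ with $|\mu|\le1/4$, and take $L=\sqrt2$, $\tau=0$. Let the oracle return $-P_x(1,\xi)$, where $\xi=\pm1$ is an independent sample with mean $\mu$. For every algorithm using $T$ oracle calls, there is $\mu$ such that its output satisfies $\mathbb E\,\Theta\ge1/(23\sqrt T)$.*

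*Proof of Proposition 5.* The proximal point of $x$ is the normalization of $x+\lambda(1,\mu)$. Hence $\Theta_\mu(x)\ge|x_2-\mu x_1|/2$, and $\Theta_\mu(x)+\Theta_{-\mu}(x)\ge|\mu|/\sqrt2$ for every $x$.

Take $\mu=1/(4\sqrt T)$. The laws of $T$ samples under $\pm\mu$ have relative entropy $T\mu\log\frac{1+\mu}{1-\mu}\le1/6$. By Pinsker's inequality, their total variation distance is less than $1/2$. So one of the two expectations is at least $\mu/(4\sqrt2)$. ∎

We do not claim that the exponent is optimal for the deterministic methods.

## 6 Extension

Weak convexity was used only through (2), in Lemma 6. Proposition 3 and estimate (15) hold without it. They give a guarantee of Goldstein type.

**Corollary 2.** *Let the $f_i$ be $L$-Lipschitz and satisfy Assumption 1, without being weakly convex. Fix $a\ge1$, $\eta>0$ and $\delta\in(0,1)$. In $O(\varepsilon^{-2-\eta})$ iterations, the subgradient method returns a point $\widehat X$ such that*

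$$\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup\big\{\partial_Rf(Y):Y\in\mathrm{St},\ \|Y-\widehat X\|\le\varepsilon^a\big\}\Big)\le\varepsilon.$$

*The stochastic method does so with probability at least $1-\delta$.*

*Proof of Corollary 2.* Take $\rho=2^{(2a+1)q}$, so that $\gamma_{\min}N=N^{-a}$. For these two methods, $\bar g$ in (15) is an average of elements of $\partial_Rf(X_k)$ with $\|X_k-\widehat X\|\le CN^{-a}$. Proposition 3 gives $\|\bar g\|\le C\beta^2N^{-1/2+\eta'}$. Choose $\eta'$ small, $q$ large, and the least $J$ with $N\ge\varepsilon^{-2-\eta/2}$. Both requirements then hold for all small $\varepsilon$. ∎

For comparison, the optimal dimension-free stochastic bound for general Lipschitz functions in Euclidean space is $O(\varepsilon^{-3-a})$ at this radius [9]. The exponent in Corollary 2 does not depend on $a$.

## 7 Conclusion

For definable functions of smooth maps, changing only the stepsizes improves the global rate of the Riemannian subgradient methods from $T^{-1/4}$ to $T^{-1/2+o(1)}$. This answers the question in [1] for a class that contains all of its applications, and the exponent is optimal for stochastic oracles.

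Three questions remain. Can the constants be made explicit, and polynomial in $n$, $r$ and $m$ for the $\ell_1$ and $\ell_2$ losses? Can the factor $T^{o(1)}$ be replaced by a power of $\log T$? Does a second moment bound on the noise suffice?

## References

[1] X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu, and A. M.-C. So, "Nonsmooth optimization over Stiefel manifold: Riemannian subgradient methods," arXiv:1911.05047, version of December 2019.

[2] N. Agarwal, S. Goel, and C. Zhang, "Acceleration via fractal learning rate schedules," arXiv:2103.01338, 2021.

[3] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization," arXiv:2309.16530, 2023.

[4] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, 2007.

[5] S. Chen, S. Ma, A. M.-C. So, and T. Zhang, "Proximal gradient method for nonsmooth optimization over the Stiefel manifold," *SIAM J. Optim.*, vol. 30, 2020.

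[6] A. Y.-M. Cheung, J. Wang, M.-C. Yue, and A. M.-C. So, "Randomized submanifold subgradient method for optimization over Stiefel manifolds," arXiv:2409.01770, 2024.

[7] E. Chzhen and S. Schechtman, "On convergence rates of subgradient descent on semialgebraic functions," arXiv:2604.17060, 2026.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[9] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," in *ICML*, 2023.

[10] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, 2019.

[11] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

[12] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye, "A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions," arXiv:2112.06969, 2021.

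[13] D. Davis, D. Drusvyatskiy, and Z. Shi, "Stochastic optimization over proximally smooth sets," arXiv:2002.06309, 2020.

[14] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[15] A. Elhishi, C. Roux, and A. d'Aspremont, "Restart and adaptive acceleration in stochastic gradient methods," arXiv:2606.21354, 2026.

[16] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geom. Funct. Anal.*, vol. 28, 2018; arXiv:1801.00325.

[17] L. Lai and M. Song, "On the diameter of subgradient sequences in o-minimal structures," arXiv:2511.06868, 2025.

[18] J. Li and S. Pan, "Optimal oracle complexity for weakly convex optimization," arXiv:2608.03246, 2026.

[19] J.-M. Lion and P. Speissegger, "A geometric proof of the definability of Hausdorff limits," *Selecta Math.*, vol. 10, 2004.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

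[21] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[22] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.
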